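# Norm, Dimensionality, and the Price of Random Design: Learning Regimes with Exact Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning curve of linear regression passes through several regimes, some governed by the norm and some by the dimensionality. Liang & Srebro (2010) described three of them for an idealized componentwise estimator, to within a factor of four, and conjectured a fourth. What are the exact constants? We show that for every known distribution of covariates bounded in norm by $C$ and every sample size $n$, a true regression estimator attains the componentwise risk formula up to an additive $C^2/(en)$. The constant $1/e$ is optimal. This gives the distribution-free minimax constant in all four regimes. For Gaussian covariates, $1/e$ becomes $1/4$, and we obtain the worst-case curve in closed form, including its transitions.

## 1. Introduction

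Regression is often analyzed as if each coordinate of the parameter were observed separately in noise. Liang & Srebro (2010) studied such a componentwise estimator for Gaussian covariates whose covariance $\Sigma$ has eigenvalues $s_1,\dots,s_d$. Their main result is that its optimally tuned excess risk is asymptotically the infimum over $\lambda$ of

$$\mathcal E_n^\lambda(\beta^*)=\sum_{j=1}^d\frac{\lambda^2\beta_j^{*2}s_j+\sigma^2s_j^2/n}{(s_j+\lambda)^2},\tag{1}$$

where $\beta_j^*$ are the coordinates of the true parameter in the eigenbasis. For covariances with two eigenvalues, they located three regimes of this curve to within a factor of four. However, their estimator cannot be computed from data, because it removes the contribution of all other coordinates from the response. For a real estimator they conjectured a fourth regime, in which the risk decays as $1/n$ regardless of the noise. How much does one lose by having to separate the coordinates using a random sample?

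We answer this question with optimal constants. Suppose $\|\beta^*\|\le1$, $\|X\|\le C$, and the signal has second moment at most $B^2$. Our main result (Proposition 2) is that the loss is at most $C^2/(en)$, whatever the dimensionality, the noise level and the distribution of $X$. In particular, the minimax excess risk is at most

$$\frac{C^2}{en}+\min\left\{B^2,\ \frac{C\sigma}{2\sqrt n},\ \frac{d\sigma^2}{n}\right\},\tag{2}$$

and none of the four constants can be lowered.

We first compute the worst-case curve for mean estimation (Section 2), and then transfer it to regression with bounded and with Gaussian covariates (Section 3). Except in Section 3.6, the learner knows the distribution of $X$, much as the componentwise estimator knows the eigenbasis. Section 4 compares the results with earlier work and states what remains open.

**Notation** We write $v^\otimes=vv^\top$, $\|v\|_\Sigma^2=v^\top\Sigma v$, and $h(a,\tau)=a\tau/(a+\tau)$ for $a\ge0$, $\tau>0$. The function $h$ is nondecreasing and concave in each argument, $h(a,\tau)/\tau$ is nonincreasing in $\tau$, and $h(a,\tau)\le\frac12\sqrt{a\tau}$. Scalar functions act on symmetric matrices through their eigenvalues. The letter $e$ always denotes Euler's number.

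## 2. Constrained Mean Estimation

Formula (1) is the exact risk of a rule for estimating a Gaussian mean. We begin with the worst case of that problem, which has three regimes.

### 2.1. Setup

Fix complexities $\Psi=(B,C,d,\sigma^2)$ with $0<B\le C$ and $\sigma>0$. An instance consists of a $d\times d$ matrix $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le C^2$ and a nonempty compact set

$$\Theta\subseteq\Theta_\Sigma\stackrel{\rm def}{=}\{\beta:\|\beta\|\le1,\ \|\beta\|_\Sigma\le B\}.$$

Taking $B=C$ removes the second constraint. Our $C^2$ bounds the whole trace, which is $B^2+C^2$ in the notation of Liang & Srebro. We observe $n$ draws from $\mathcal N(\Sigma^{1/2}\beta^*,\sigma^2I)$ with $\beta^*\in\Theta$, and estimate the mean under squared loss.

Let $\mathcal O$ be the convex hull of $\{\beta^\otimes:\beta\in\Theta\}$, which is compact. For $\Omega\in\mathcal O$, let $a=a(\Omega)$ be the vector of eigenvalues of $\Omega^{1/2}\Sigma\Omega^{1/2}$. Define

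$$H_a(\tau)\stackrel{\rm def}{=}\sum_{j=1}^dh(a_j,\tau),\qquad \mathcal L_n\stackrel{\rm def}{=}\max_{\Omega\in\mathcal O}H_{a(\Omega)}(\sigma^2/n).$$

### 2.2. Preliminary Analysis

The quantity $H_{a(\Omega)}(\sigma^2/n)$ is the Bayes risk under the prior $\mathcal N(0,\Omega)$, and $\mathcal L_n$ is the functional of Pinsker (1980). The risk of a linear rule is affine in $\beta^{*\otimes}$, so $\mathcal L_n$ is at most the worst-case risk over $\Theta$ of any linear rule. Multiplying the sample mean by $\Sigma(\Sigma+\lambda I)^{-1}$ gives risk (1). Therefore

$$\mathcal L_n\le\inf_{\lambda>0}\sup_{\beta\in\Theta}\mathcal E_n^\lambda(\beta).\tag{3}$$

Every $a=a(\Omega)$ satisfies

$$\sum_ja_j\le B^2,\qquad\sum_j\sqrt{a_j}\le C.\tag{4}$$

Indeed, the first sum is $\operatorname{tr}\Sigma\Omega$. The second is the nuclear norm of $\Sigma^{1/2}\Omega^{1/2}$, which is at most $(\operatorname{tr}\Sigma\,\operatorname{tr}\Omega)^{1/2}$. We call a nonnegative vector *admissible* if it satisfies (4).

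### 2.3. Learning Regimes

If the covariance is spread evenly over $k$ dimensions, the largest possible signal is $S(k)\stackrel{\rm def}{=}\min\{B^2,C^2/k\}$. For $0<\epsilon\le B^2$, define

$$D_d(\epsilon)\stackrel{\rm def}{=}\max_{k\in[1,d]}k\left(1-\frac{\epsilon}{S(k)}\right).\tag{5}$$

The objective is nondecreasing up to $k=C^2/B^2$ and equals $k-\epsilon k^2/C^2$ afterwards. So the maximum is attained at the *effective dimensionality*

$$k(\epsilon)\stackrel{\rm def}{=}\min\left\{d,\ \frac{C^2}{\min\{B^2,2\epsilon\}}\right\}.$$

The function $D_d$ is continuous and strictly decreasing, with $D_d(B^2)=0$. Let $\mathcal E^{\rm M}_n$ be the unique solution of $n\epsilon=\sigma^2D_d(\epsilon)$.

**Proposition 1.** *If $a\in\mathbb R^d$ is admissible and $0<\epsilon\le H_a(\tau)$, then $\epsilon\le\tau D_d(\epsilon)$. In particular, $\mathcal L_n\le\mathcal E_n^{\rm M}$.*

With $k=k(\mathcal E_n^{\rm M})$, the defining equation reads

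$$\frac1{\mathcal E_n^{\rm M}}=\frac1{S(k)}+\frac n{k\sigma^2}.\tag{6}$$

The three possible forms of $k$ give three regimes:

- Random Regime ($k=C^2/B^2$): The risk is $B^2/(1+nB^4/(C^2\sigma^2))$, which starts near $B^2$.
- Regularized Regime ($k=C^2/(2\mathcal E_n^{\rm M})$): The risk is $C\sigma/(2\sqrt n)$.
- Unregularized Regime ($k=d$): The risk approaches $d\sigma^2/n$.

Since $D_d(\epsilon)\le\min\{d,C^2/(4\epsilon)\}$, the value $\mathcal E_n^{\rm M}$ never exceeds the minimum in (2).

*Proof of Proposition 1.* Let $t_j=a_j/(a_j+\tau)$, so that $t_j/(1-t_j)=a_j/\tau$. Put

$$T=\sum_jt_j,\qquad k=\frac{T^2}{\sum_jt_j^2}\in[1,d],\qquad U=\sum_jt_j(1-t_j)=T\left(1-\frac Tk\right).$$

By the Cauchy–Schwarz inequality, Hölder's inequality with four factors, and (4),

$$T^2\le U\sum_j\frac{t_j}{1-t_j}\le\frac{UB^2}\tau,\qquad T^4\le\Big(\sum_jt_j^2\Big)U\Big(\sum_j\sqrt{\tfrac{t_j}{1-t_j}}\Big)^2\le\frac{T^2UC^2}{k\tau}.$$

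Together these give $\tau T^2\le US(k)$. Write $H=H_a(\tau)=\tau T\le B^2$. Then $H/S(k)\le1-T/k$, so $T\le k(1-H/S(k))\le D_d(H)$. Hence $\epsilon\le H\le\tau D_d(H)\le\tau D_d(\epsilon)$. Taking $\tau=\sigma^2/n$ gives the last claim. □

## 3. Regularized Linear Regression

We now show that a random design adds one term to the curve of Section 2, and we determine that term.

### 3.1. Setup

Let $X\sim P$ with $\mathbb E X^\otimes=\Sigma$, and let $Y=\langle X,\beta^*\rangle+W$ with independent noise $W\sim\mathcal N(0,\sigma^2)$. We observe $n\ge1$ independent pairs $(X_i,Y_i)$, collected in a matrix $\mathbf X$ and a vector $y$. The excess risk of $\hat\beta$ is $\|\hat\beta-\beta^*\|_\Sigma^2$. Define

$$R_n(P,\Theta)\stackrel{\rm def}{=}\inf_{\hat\beta}\sup_{\beta^*\in\Theta}\mathbb E\|\hat\beta-\beta^*\|_\Sigma^2,$$

where the infimum is over all estimators, which may depend on $P$, $\Theta$ and $\sigma$.

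A design $P$ on $\mathbb R^d$ is *bounded* if $\|X\|\le C$ almost surely. It is *Gaussian* if $P=\mathcal N(0,\Sigma)$ with $\operatorname{tr}\Sigma\le C^2$. Let $R_n^{\rm bd}$ and $R_n^{\rm G}$ be the suprema of $R_n(P,\Theta_\Sigma)$ over the two classes. Both depend only on $n$ and $\Psi$.

### 3.2. Preliminary Analysis

Under the prior $\mathcal N(0,\Omega)$, the posterior covariance after $t$ points is

$$V_t=\Omega^{1/2}\Big(I+\sigma^{-2}\sum_{i\le t}(\Omega^{1/2}X_i)^\otimes\Big)^{-1}\Omega^{1/2}.$$

Define $v_t(x)=x^\top V_tx$ and $\theta_t(x)=v_t(x)/(\sigma^2+v_t(x))$. The Bayes risk is

$$F_n(\Omega)\stackrel{\rm def}{=}\mathbb E\operatorname{tr}\Sigma V_n=\mathbb E\,v_n(X_{n+1}).$$

The Sherman–Morrison formula gives

$$V_{t+1}=V_t-\frac{(V_tX_{t+1})^\otimes}{\sigma^2+v_t(X_{t+1})}.\tag{7}$$

Let $\hat\Lambda=\frac1{n+1}\sum_{i\le n+1}(\Omega^{1/2}X_i)^\otimes$. By (7) and the exchangeability of the $n+1$ points,

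$$\sigma^2\,\mathbb E\,\theta_n(X_{n+1})=\mathbb E\,v_{n+1}(X_{n+1})=\mathbb E\operatorname{tr}h\Big(\hat\Lambda,\frac{\sigma^2}{n+1}\Big).\tag{8}$$

Two standard tools connect Bayes risk to minimax risk. The first is the least favorable prior argument.

**Lemma 1.** $R_n(P,\Theta)\le\max_{\Omega\in\mathcal O}F_n(\Omega)$.

*Proof.* An estimator $\hat\beta=A(\mathbf X)y$ has risk $r(A,\beta^{*\otimes})$, where

$$r(A,\Omega)=\mathbb E\operatorname{tr}\big\{\Sigma\big[(A\mathbf X-I)\Omega(A\mathbf X-I)^\top+\sigma^2AA^\top\big]\big\}.$$

This is affine in $\Omega$. It is minimized by $A_\Omega=\Omega\mathbf X^\top(\mathbf X\Omega\mathbf X^\top+\sigma^2I)^{-1}$, with value $F_n(\Omega)$. By dominated convergence $F_n$ is continuous, so it has a maximizer $\Omega_0$ on $\mathcal O$.

For $\beta\in\Theta$ and $0<u<1$, let $\Omega_u=(1-u)\Omega_0+u\beta^\otimes$. Then

$$F_n(\Omega_0)\ge F_n(\Omega_u)\ge(1-u)F_n(\Omega_0)+u\,r(A_{\Omega_u},\beta^\otimes).$$

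Thus $r(A_{\Omega_u},\beta^\otimes)\le F_n(\Omega_0)$. Letting $u\to0$, Fatou's lemma gives the same bound for $A_{\Omega_0}$. □

The resulting estimator is ridge regression on the features $\Omega_0^{1/2}X$. Since it is linear in $y$, the upper bounds derived from Lemma 1 hold for any noise with $\mathbb E[W\mid X]=0$ and $\mathbb E[W^2\mid X]\le\sigma^2$.

The second tool is the van Trees inequality (see Gill & Levit, 1995). If the prior has a continuously differentiable, compactly supported density with finite Fisher information matrix $\mathcal I$, then every estimator satisfies $\mathbb E[(\hat\beta-\beta^*)^\otimes\mid\mathbf X]\succeq(\mathcal I+\mathbf X^\top\mathbf X/\sigma^2)^{-1}$.

**Lemma 2.** *Let $J_K=K+4+2\sqrt{2K+4}$. There is a prior on the ball of radius $r$ in $\mathbb R^K$ under which every estimator satisfies*

$$\mathbb E[\|\hat\beta-\beta^*\|^2\mid\mathbf X]\ge\operatorname{tr}(J_Kr^{-2}I+\mathbf X^\top\mathbf X/\sigma^2)^{-1}.$$

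*Proof.* Take the density proportional to $(1-\|\beta\|^2/r^2)_+^m$, with $m=1+\sqrt{K/2+1}$. Then $u=\|\beta\|^2/r^2$ is $\mathrm{Beta}(K/2,m+1)$. By symmetry, $r^2\mathcal I$ is the identity times

$$\frac{4m^2}K\,\mathbb E\frac u{(1-u)^2}=\frac{m(K+2m)}{m-1}=J_K.\qquad□$$

### 3.3. The Price of Random Design

Define

$$p\stackrel{\rm def}{=}\min\left\{\frac{B^2}{C^2},\frac1{n+1}\right\},\qquad\Gamma_n\stackrel{\rm def}{=}C^2p(1-p)^n\le\frac{C^2n^n}{(n+1)^{n+1}}\le\frac{C^2}{en}.$$

The following is our main result.

**Proposition 2.** *For every bounded design $P$, every compact $\Theta\subseteq\Theta_\Sigma$, every $n\ge1$ and every $\Omega\in\mathcal O$,*

$$F_n(\Omega)\le H_{a(\Omega)}\Big(\frac{\sigma^2}{n+1}\Big)+\Gamma_n.\tag{9}$$

*Consequently,*

$$R_n(P,\Theta)\le\mathcal L_{n+1}+\Gamma_n\le\inf_{\lambda>0}\sup_{\beta\in\Theta}\mathcal E_{n+1}^\lambda(\beta)+\frac{C^2}{en}.\tag{10}$$

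Convexity of the matrix inverse gives $F_n(\Omega)\ge H_{a(\Omega)}(\sigma^2/n)$. So for each bounded design, the minimax risk among estimators linear in $y$ lies between $\mathcal L_n$ and $\mathcal L_{n+1}+\Gamma_n$.

The term $\Gamma_n$ has a simple meaning. It is the cost of a single feature that appears with probability $p$ and is missing from the training set. Proposition 2 says that no pattern of dependence among any number of features costs more.

To prove it, we split the Bayes risk into the training error (8) and a remainder. Jensen's inequality controls the training error. For the remainder we build a supermartingale. The key step is to weight each point $x$ by $\theta_t(x)$, the share of its predictive variance that is not noise. After this reweighting the noise disappears from the analysis. The reweighted covariance is random, but it can only decrease with $t$, and that is all we need.

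*Proof of Proposition 2.* Dividing $X$ and $Y$ by $C$, we may assume $C=1$. Since $v_n=\sigma^2\theta_n+\theta_nv_n$,

$$F_n(\Omega)=\sigma^2\,\mathbb E\,\theta_n(X_{n+1})+\mathbb E[\theta_n(X_{n+1})v_n(X_{n+1})].$$

The map $\Lambda\mapsto\operatorname{tr}h(\Lambda,\tau)$ is concave, and $\mathbb E\hat\Lambda=\Omega^{1/2}\Sigma\Omega^{1/2}$. By (8), the first term is therefore at most $H_{a(\Omega)}(\sigma^2/(n+1))$. It remains to bound the second term by $\Gamma_n$.

Let $q=1-p$. For $0\le j\le n$, let $\ell_j(s)=\alpha_j+\gamma_js$ be the tangent line to $s(1-s)^j$ at $s=p$. Explicitly,

$$\alpha_j=jp^2q^{j-1},\qquad\gamma_j=q^{j-1}(1-(j+1)p).$$

Both coefficients are nonnegative because $p\le1/(n+1)$. Also $\ell_0(s)=s$.

**Lemma 3.** *Let $0\le j<n$ and $g=\sqrt{\ell_j(p)}$. For all $s\ge0$,*

$$\ell_j(s)-2gs\sqrt{\ell_j(s)}+g^2s\le\ell_{j+1}(s).$$

*Proof.* The left side equals $(1-s)\ell_j(s)+s(\sqrt{\ell_j(s)}-g)^2$. The quadratic $(1-s)\ell_j(s)$ has the same value and derivative at $p$ as $s(1-s)^{j+1}$. It therefore equals $\ell_{j+1}(s)-\gamma_j(s-p)^2$. On the other hand, since $\gamma_js\le\ell_j(s)$,

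$$s\Big(\sqrt{\ell_j(s)}-g\Big)^2=\frac{\gamma_j^2s(s-p)^2}{(\sqrt{\ell_j(s)}+g)^2}\le\gamma_j(s-p)^2.\qquad□$$

Now define the reweighted covariance and the potential

$$\Sigma_t=\int\theta_t(x)\,x^\otimes\,P(dx),\qquad\Phi_t=\operatorname{tr}\{\ell_{n-t}(\Sigma_t)V_t\}.$$

Both are bounded functions of $X_1,\dots,X_t$. By (7), $V_{t+1}\preceq V_t$. Hence $\theta_{t+1}\le\theta_t\le1$ pointwise, and

$$0\preceq\Sigma_{t+1}\preceq\Sigma_t\preceq\Sigma.$$

The term we must bound is $\mathbb E\operatorname{tr}\Sigma_nV_n=\mathbb E\Phi_n$.

Fix $t<n$. Put $j=n-t-1$, $A=\ell_j(\Sigma_t)\succeq0$, $g=\sqrt{\ell_j(p)}$ and $x=X_{t+1}$. Since $\ell_j$ is affine with nonnegative slope, $\ell_j(\Sigma_{t+1})\preceq A$. So (7) gives

$$\Phi_{t+1}\le\operatorname{tr}AV_{t+1}=\operatorname{tr}AV_t-\frac{\|A^{1/2}V_tx\|^2}{\sigma^2+v_t(x)}.$$

Expand $\|A^{1/2}V_tx-g\,v_t(x)\,x\|^2\ge0$ and use $\|x\|\le1$ to get

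$$\frac{\|A^{1/2}V_tx\|^2}{\sigma^2+v_t(x)}\ge\theta_t(x)\left(2g\,x^\top A^{1/2}V_tx-g^2x^\top V_tx\right).$$

The mean of the right side over $x\sim P$ is $\operatorname{tr}\{(2g\Sigma_tA^{1/2}-g^2\Sigma_t)V_t\}$. The matrix $A$ is a function of $\Sigma_t$, so we can apply Lemma 3 to each eigenvalue of $\Sigma_t$:

$$\mathbb E[\Phi_{t+1}\mid X_1,\dots,X_t]\le\operatorname{tr}\{(A-2g\Sigma_tA^{1/2}+g^2\Sigma_t)V_t\}\le\operatorname{tr}\{\ell_{j+1}(\Sigma_t)V_t\}=\Phi_t.$$

It follows that

$$\mathbb E\Phi_n\le\Phi_0\le\alpha_n\operatorname{tr}\Omega+\gamma_n\operatorname{tr}\Sigma\Omega\le\ell_n(B^2).$$

Either $p=B^2$, or $p=1/(n+1)$ and $\gamma_n=0$. In both cases $\ell_n(B^2)=\ell_n(p)=\Gamma_n$. This proves (9), and (10) follows from Lemma 1 and (3). □

### 3.4. Learning Regimes

Propositions 1 and 2 bound the distribution-free curve from above. We now show when that bound is exact.

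**Proposition 3** (Exact Constants)**.**

*(a) For all $n$ and $\Psi$,*

$$\Gamma_n\le R_n^{\rm bd}\le\mathcal E_n^{\rm M}+\Gamma_n.$$

*In particular, for every $n$ and $d$, $R_n^{\rm bd}\to\Gamma_n$ as $\sigma\to0$.*

*(b) Let $n\to\infty$, with $\Psi$ depending on $n$ in such a way that $k\stackrel{\rm def}{=}k(\mathcal E_n^{\rm M})\to\infty$. Then $R_n^{\rm bd}\ge(1-o(1))\mathcal E_n^{\rm M}$. If moreover $nB^2/C^2\to\infty$ and $k/n$ tends to $0$ or to $\infty$, then*

$$R_n^{\rm bd}=(1+o(1))\left(\mathcal E_n^{\rm M}+\frac{C^2}{en}\right).\tag{11}$$

This proves (2) and the optimality of its constants. The curve behaves as follows:

- Random, Regularized and Unregularized Regimes ($\mathcal E_n^{\rm M}\gg C^2/n$, $k\gg1$): Regression has the same curve as mean estimation, including the constants and the transitions.
- Sampling Regime ($\mathcal E_n^{\rm M}\ll C^2/n\le B^2$): The risk is asymptotic to $C^2/(en)$ and depends on neither the noise nor the dimensionality. This is the fourth regime.

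The last regime can also add to the unregularized one. If $B=C$, $1\ll d\ll n$ and $d\sigma^2$ is of order $C^2$, then (11) gives

$$R_n^{\rm bd}\sim\frac{d\sigma^2+C^2/e}{n}.$$

So in the worst case the norm still contributes at first order when $n$ is arbitrarily large compared with $d$.

*Proof of Proposition 3.* (a) The upper bound follows from Propositions 1 and 2, since $\mathcal L_{n+1}\le\mathcal L_n$.

For the lower bound, fix a unit vector $u_0$. Let $X=Cu_0$ with probability $p$, and $X=0$ otherwise. Let $\beta^*=\pm u_0$ with a random sign, so that $\|\beta^*\|_\Sigma^2=C^2p\le B^2$. With probability $(1-p)^n$ all covariates vanish. The data are then independent of the sign, and the conditional risk is at least $C^2p$.

(b) We combine this rare feature with many common ones. Let $K=\lfloor k\rfloor-1$ and $S=S(k)$, and take orthonormal $u_0,\dots,u_K\in\mathbb R^d$. Let $X=Cu_0$ with probability $p$, and $X=Cu_j$ with probability $(1-p)/K$ for each $j\ge1$.

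For $w\in[0,1)$, let the coefficient of $u_0$ be $\pm\sqrt w$ with a random sign. Independently, draw the other $K$ coefficients from the prior of Lemma 2 with $r^2=(1-w)KS/C^2\le1-w$. Then $\|\beta^*\|\le1$ and $\|\beta^*\|_\Sigma^2\le wB^2+(1-w)S\le B^2$.

As in (a), the rare feature contributes at least $w\Gamma_n$ to the Bayes risk. For the others, condition on the sign and apply Lemma 2. Here $\mathbf X^\top\mathbf X$ is diagonal, and the relevant entries have mean at most $nC^2/K$. By Jensen's inequality,

$$R_n^{\rm bd}\ge w\Gamma_n+(1-p)\left(\frac{J_K}{(1-w)KS}+\frac n{K\sigma^2}\right)^{-1}.$$

Write $\mathcal E=\mathcal E_n^{\rm M}$. We have $p\to0$, $K/k\to1$ and $J_K/K\to1$. So (6) gives, uniformly in $w$,

$$R_n^{\rm bd}\ge w\Gamma_n+(1-o(1))\,\mathcal E\left(1+\frac w{1-w}\cdot\frac{\mathcal E}S\right)^{-1}.\tag{12}$$

Taking $w=0$ proves the first claim.

Now suppose $nB^2/C^2\to\infty$, so that $\Gamma_n\sim C^2/(en)$. If $k/n\to\infty$, then $\min\{B^2,2\mathcal E\}=o(C^2/n)$. Hence $\mathcal E=o(\Gamma_n)$, and (11) follows from (a).

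If $k/n\to0$, then $\eta\stackrel{\rm def}{=}\Gamma_n/S\to0$. For those $n$ with $\Gamma_n\le\sqrt\eta\,\mathcal E$, take $w=0$ in (12). For the remaining $n$ we have $\mathcal E/S<\sqrt\eta$, and we take $w=1-\eta^{1/4}$. In both cases the right side of (12) is $(1-o(1))(\mathcal E+\Gamma_n)$. □

### 3.5. Gaussian Covariates

Gaussian covariates have no rare features, and the price of random design is lower. Here we can follow every transition. The curve is simplest when written as a sample complexity:

$$N_d(\epsilon)\stackrel{\rm def}{=}\frac{\sigma^2+\epsilon}{\epsilon}\,D_d(\epsilon).$$

This is the sample complexity of Section 2 with the noise $\sigma^2$ replaced by $\sigma^2+\epsilon$. It is strictly decreasing in $\epsilon$.

**Proposition 4.**

*(a) For every Gaussian design $P$, every compact $\Theta\subseteq\Theta_\Sigma$ and every $n\ge6$,*

$$R_n(P,\Theta)\le\mathcal L_{n-5}+\frac{C^2}{4(n-5)}.$$

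*(b) Let $0<\epsilon<B^2$, $k=k(\epsilon)$, $\nu=\epsilon/S(k)$ and $\delta=\dfrac{11\nu}{(1-\nu)\sqrt k}$. Then*

$$n\ge N_d(\epsilon)+8\ \Longrightarrow\ R_n^{\rm G}\le\epsilon,\qquad n+1<(1-\delta)N_d(\epsilon)\ \Longrightarrow\ R_n^{\rm G}>\epsilon.$$

Since $\nu\le\max\{\epsilon/B^2,1/2\}$, we have $\delta\le11/\sqrt k$ whenever $\epsilon\le B^2/2$. Solving $n=N_d(\epsilon)$ gives four regimes:

- Random Regime ($k=C^2/B^2$): The risk stays near $B^2$ while $n\ll(B^2+\sigma^2)C^2/B^4$.
- Sampling and Regularized Regimes ($k=C^2/(2\epsilon)$): The equation is $4n\epsilon^2=C^2(\sigma^2+\epsilon)$, with solution
$$\mathcal E_n^{\rm N}\stackrel{\rm def}{=}\frac{C^2}{8n}+\sqrt{\frac{C^4}{64n^2}+\frac{C^2\sigma^2}{4n}}.\tag{13}$$
This passes smoothly from $C^2/(4n)$ to $C\sigma/(2\sqrt n)$ as $n\sigma^2/C^2$ grows. Taking $\sigma$ small shows that the constant $1/4$ in (a) is optimal.
- Unregularized Regime ($k=d$): The risk approaches $d\sigma^2/(n-d)$ as $n$ grows.

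Consider the scaling of Liang & Srebro, in which $B^2\to\tilde B^2$, $C^2\sigma^2/n\to\tilde C^2$, $d\sigma^2/n\to\tilde d$ and $\sigma^2\to\tilde\sigma^2$, with all limits positive and finite. Then $R_n^{\rm G}$ converges to the unique root $\epsilon\in(0,\tilde B^2)$ of

$$\left(\frac1\epsilon+\frac1{\tilde\sigma^2}\right)\max_{0\le k\le\tilde d}k\left(1-\epsilon\max\left\{\frac1{\tilde B^2},\frac k{\tilde C^2}\right\}\right)=1.\tag{14}$$

Indeed, for each fixed $\epsilon<\tilde B^2$ we have $\delta\to0$, and $N_d(\epsilon)/n$ converges to the left side, which decreases continuously and strictly from $\infty$ to $0$.

Equation (14) is the exact minimax counterpart of their conjectured curve $\min\{\tilde B^2,O(\tilde C^2/\tilde\sigma^2+\tilde C),\tilde d\}$. It confirms the form of the middle term. The last term needs a correction when $d>n$, since $n=N_d(\epsilon)$ then forces $\epsilon\ge S(d)(1-n/d)$, however small the noise.

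*Proof of Proposition 4.* Write $\mathbf X=Z\Sigma^{1/2}$ with $Z$ standard Gaussian, and $\mu=\Sigma^{1/2}\beta^*$. By rotation invariance, $F_n(\Omega)$ depends only on $a=a(\Omega)$. It is the Bayes risk of estimating $\mu\sim\mathcal N(0,\operatorname{diag}a)$ from $Z$ and $y=Z\mu+\text{noise}$. We denote it by $F_n(a)$. Let $a^{-j}$ be $a$ with its $j$th entry deleted, and let $F_n$ of the empty vector be zero.

**Lemma 4.** *For $n\ge3$,*

$$F_n(a)\le\sum_jh\left(a_j,\frac{\sigma^2+F_{n-1}(a^{-j})}{n-2}\right).$$

*Proof.* Let $z_l$ be the columns of $Z$, and let $M=\sigma^2I+\sum_{l\ne j}a_lz_l^\otimes$. Given $Z$, this is the covariance of $y'=y-z_j\mu_j$. The posterior variance of $\mu_j$ is $h(a_j,T)$, where $T=1/(z_j^\top M^{-1}z_j)$.

The matrix $M$ is independent of $z_j$, and its law is invariant under orthogonal conjugation. So $T$ is distributed as $1/(M^{-1})_{11}$ divided by an independent $\chi_n^2$ variable. Now $1/(M^{-1})_{11}$ is the variance of $y_1'$ given $Z$ and $y_2',\dots,y_n'$. Its mean is $\sigma^2+F_{n-1}(a^{-j})$. Since $\mathbb E[1/\chi_n^2]=1/(n-2)$, Jensen's inequality finishes the proof. □

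*Part (a).* Let $m=n-5$. By Lemma 1, it suffices to show that every admissible $a$, of any length, satisfies

$$F_n(a)\le U\stackrel{\rm def}{=}H_a(\sigma^2/m)+\frac{C^2}{4m}.$$

We use induction on $m$. First we check that

$$\frac{\sigma^2+F_{n-1}(a^{-j})}{m+3}\le\tau\stackrel{\rm def}{=}\frac{\sigma^2+U}m.$$

For $m=1$, this follows from $F_{n-1}(a^{-j})\le B^2\le C^2$. For $m\ge2$, the induction hypothesis and the monotonicity of $h(a,\tau)/\tau$ give $F_{n-1}(a^{-j})\le Um/(m-1)$, and we use $m^2\le(m-1)(m+3)$.

Lemma 4 now gives $F_n(a)\le H_a(\tau)$. By the properties of $h$ and (4),

$$H_a(\tau)\le\frac{\sigma^2+U}{\sigma^2}H_a(\sigma^2/m),\qquad H_a(\tau)^2\le\frac{C^2(\sigma^2+U)}{4m}.$$

If $H_a(\tau)>U$, these would imply

$$U=\frac{U\sigma^2}{\sigma^2+U}+\frac{U^2}{\sigma^2+U}<H_a(\sigma^2/m)+\frac{C^2}{4m}=U.$$

Hence $H_a(\tau)\le U$.

*Upper bound in (b).* Let $G(n,d)$ be the supremum of $F_n(a)$ over admissible $a\in\mathbb R^d$. Then $G(n,0)=0$, and $0<G(n,d)\le B^2$ for $d\ge1$. By Lemma 1 and the monotonicity of $N_d$, it suffices to prove

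$$n\le N_d(G(n,d))+8\quad\text{for all }n,d\ge1.\tag{15}$$

This is trivial for $n\le8$, and we proceed by induction on $n$. Write

$$G=G(n,d),\quad G'=G(n-1,d-1),\quad\omega=G'/G,\quad D=D_d(G),\quad N=N_d(G).$$

By Lemma 4 and compactness, $G\le H_a((\sigma^2+G')/(n-2))$ for some admissible $a$. Proposition 1 then gives

$$n-2\le(\sigma^2+G')D/G=N+(\omega-1)D.$$

If $(\omega-1)D\le6$, we are done. Otherwise $G'>G$ and $d\ge2$, and we claim that $D_{d-1}(G')\le D-1$.

To see this, take any $k\in[1,d-1]$ and put $c=G/S(k)$. We must show $k(1-\omega c)\le D-1$, which is clear if $D\ge k+1$. If $D<k+1\le2k$, then $(\omega-1)k>3$, so $\omega k\ge(k+1)^2/k$. Since $S(k+1)\ge S(k)k/(k+1)$,

$$k(1-\omega c)\le k-\frac{(k+1)^2}kc\le(k+1)\left(1-\frac G{S(k+1)}\right)-1\le D-1.$$

This proves the claim. The induction hypothesis now yields

$$n-1\le\Big(1+\frac{\sigma^2}{G'}\Big)D_{d-1}(G')+8\le\Big(1+\frac{\sigma^2}G\Big)(D-1)+8\le N+7,$$

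which is (15).

*Lower bound in (b).* We may assume $\delta<1$. Let $K=\lceil k\rceil$, and let $\Sigma$ have $K$ eigenvalues equal to $C^2/K$ and the rest zero. Apply Lemma 2 with $r^2=KS(K)/C^2$; this prior is supported in $\Theta_\Sigma$. With $a_0=S(K)/J_K$ and $Z$ of size $n\times K$, we get

$$R_n^{\rm G}\ge F\stackrel{\rm def}{=}\mathbb E\operatorname{tr}(a_0^{-1}I+Z^\top Z/\sigma^2)^{-1}.$$

This is the Bayes risk for a standard Gaussian design and $\Omega=a_0I$. For that problem, Jensen's inequality, (8) and $V_{n+1}\preceq V_n$ give

$$(n+1)\frac F{\sigma^2+F}\ge(n+1)\,\mathbb E\,\theta_n(X_{n+1})=K-\frac{\mathbb E\operatorname{tr}V_{n+1}}{a_0}\ge K-\frac F{a_0}.$$

Suppose $R_n^{\rm G}\le\epsilon$. We have $S(K)\ge S(k)k/K$ and $J_K\le k+5+2\sqrt{2k+6}\le k+11\sqrt k$. Therefore

$$\frac{(n+1)\epsilon}{\sigma^2+\epsilon}\ge K-\frac{\epsilon J_K}{S(K)}\ge\frac Kk(k-\nu J_K)\ge(1-\delta)D_d(\epsilon),$$

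that is, $n+1\ge(1-\delta)N_d(\epsilon)$. □

### 3.6. Full Estimator

The estimators above use the distribution of $X$. In the two norm-controlled regimes with Gaussian covariates, ordinary ridge regression is enough. Consider the *square-root ridge estimator*

$$\hat\beta=\operatorname*{argmin}_b\ \frac{\|y-\mathbf Xb\|}{\sqrt n}+\frac\kappa2\|b\|^2,\qquad\kappa=\frac C{\sqrt n}.$$

It uses neither $\Sigma$ nor $\sigma$. By its optimality conditions, it is either a ridge estimator with a data-dependent $\lambda>0$ or the minimum-norm interpolator. So its excess risk is at least $E_n^*$, the excess risk of the oracle-tuned full estimator of Liang & Srebro.

**Proposition 5.** *Consider Gaussian designs with uniformly bounded $\|\Sigma\|_{\rm op}$, and let $\|\beta^*\|\le1$. Suppose $C^2/n$ and $\sigma^2$ converge to positive limits. Then*

$$E_n^*\le\|\hat\beta-\beta^*\|_\Sigma^2\le\mathcal E_n^{\rm N}+o_p(1).$$

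We use the convex Gaussian min-max theorem (Thrampoulidis et al., 2015). Let $Z,g,g'$ have independent standard Gaussian entries, and let $\psi$ be continuous. Over compact sets, define

$$Q=\min_w\max_u\ u^\top Zw+\psi(w,u),\qquad Q'=\min_w\max_u\ \|w\|g^\top u+\|u\|g'^\top w+\psi(w,u).$$

Then $\mathbb P(Q<c)\le2\,\mathbb P(Q'\le c)$ for every $c$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(|Q-c|>t)\le2\,\mathbb P(|Q'-c|\ge t)$ for every $t>0$.

*Proof of Proposition 5.* Restricting to the range of $\Sigma$, we may assume that $\Sigma$ is invertible. Put $w(b)=(\Sigma^{1/2}(b-\beta^*),\sigma)$ and $\rho(b)=\|w(b)\|$. Then $\|y-\mathbf Xb\|=\max_{\|u\|\le1}u^\top Zw(b)$ for a standard Gaussian matrix $Z$. Uniformly over any ball of fixed radius, the corresponding auxiliary objective is within $o_p(1)$ of

$$f(b)=\big(\rho(b)-\langle\xi,b-\beta^*\rangle\big)_++\frac\kappa2\|b\|^2,\qquad\xi\sim\mathcal N(0,\Sigma/n).$$

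Note that $\|\xi\|\le\kappa+o_p(1)$ and $\langle\xi,\beta^*\rangle=o_p(1)$.

Let $b_0$ minimize $f$. Put $\Delta=b_0-\beta^*$, $R=\|\Delta\|_\Sigma^2$ and $\rho=\sqrt{\sigma^2+R}$. There is $t\in[0,1]$ such that

$$t(\Sigma\Delta/\rho-\xi)+\kappa b_0=0,$$

and $t<1$ only if $\rho\le\langle\xi,\Delta\rangle$. In that case $R/\rho-\langle\xi,\Delta\rangle\le0$. So in every case

$$R/\rho-\langle\xi,\Delta\rangle\le t\big(R/\rho-\langle\xi,\Delta\rangle\big)=-\kappa\langle b_0,\Delta\rangle.$$

With $z=\Delta+\beta^*/2$, we have $\langle b_0,\Delta\rangle\ge\|z\|^2-1/4$. Hence

$$\frac R{\sqrt{\sigma^2+R}}\le\langle\xi,z\rangle-\kappa\|z\|^2+\frac\kappa4+o_p(1)\le\frac\kappa2+o_p(1).$$

The left side increases in $R$ and equals $\kappa/2$ at $R=\mathcal E_n^{\rm N}$. Thus $R\le\mathcal E_n^{\rm N}+o_p(1)$.

It remains to transfer this to $\hat\beta$. Comparing each objective with its value at zero shows that a ball $\mathcal B$ of fixed radius contains $b_0$ and $\hat\beta$ with probability tending to one. The value $\min_{\mathcal B}f$ is an $O(n^{-1/2})$-Lipschitz function of a standard Gaussian vector, so it equals $c_n+o_p(1)$ for deterministic $c_n$. By the theorem, the minimum of the original objective over $\mathcal B$ is also $c_n+o_p(1)$.

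Fix $\eta>0$ and let $\mathcal B_\eta=\{b\in\mathcal B:\|b-\beta^*\|_\Sigma^2\ge\mathcal E_n^{\rm N}+\eta\}$. Since $\|\Sigma\|_{\rm op}$ is bounded, there is a constant $c>0$ such that $\mathcal B_\eta$ is at distance at least $c$ from $b_0$, with probability tending to one. Strong convexity gives $\min_{\mathcal B_\eta}f\ge c_n+\kappa c^2/2-o_p(1)$. The one-sided part of the theorem gives the same lower bound for the original objective. Hence $\hat\beta\notin\mathcal B_\eta$ with probability tending to one. □

## 4. Discussion

Our goal has been a learning curve that has exact constants and holds across distributions. Earlier work has mostly delivered one of these two properties.

High-dimensional asymptotics give exact risks for ridge regression when the covariates are Gaussian or similarly concentrated (Dobriban & Wager, 2018; Hastie et al., 2022). Finite-sample versions are due to Cheng & Montanari (2024) and Misiakiewicz & Saeed (2024). Dobriban & Wager also studied regimes of learning as the signal strength varies, and Dicker (2016) found the asymptotic minimax risk for isotropic Gaussian covariates. The replacement of $\sigma^2$ by $\sigma^2+\epsilon$ is familiar from this literature and from the approximations of Sollich (1999). Proposition 4 adds the maximization over all covariances in closed form, with an upper bound that holds at every sample size. Proposition 3 shows that the Gaussian curve is not the distribution-free one, since $1/e>1/4$.

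Distribution-free bounds, on the other hand, give the orders of magnitude in (2). Upper bounds follow from optimistic rates (Srebro et al., 2010) and from Mourtada & Rosasco (2022), and Shamir (2015) proved a lower bound of the same shape for bounded responses. Without noise, online gradient descent gives the constant $1$ in place of $1/e$ (Cesa-Bianchi et al., 1996). These upper bounds do not require knowledge of $P$. For known $P$, Pathak et al. (2024) characterized the minimax risk over an ellipsoid, up to a universal factor, by the functional $\max_\Omega F_n(\Omega)$ of Lemma 1.

The closest results to Proposition 2 concern $F_n(\Omega)$ itself. The lower bound $H_a(\sigma^2/n)$ and the bound on the training error go back to Opper & Vivarelli (1999). If $\|\Omega^{1/2}X\|\le L$, Mourtada & Rosasco (2022) and Ayme & Loureiro (2025) obtain, respectively,

$$F_n\le\Big(1+\frac{L^2}{\sigma^2}\Big)H_a\Big(\frac{\sigma^2}n\Big),\qquad F_n\le H_a\Big(\frac{\sigma^2+L^2}n\Big).$$

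At low noise, both can exceed $H_a(\sigma^2/n)$ by order $C^2/\sqrt n$ or more. For example, let $X/C$ be uniform on about $\sqrt n$ orthonormal vectors, and let $\Omega$ put half its trace on one of them and spread the rest evenly. Inequality (9) reduces this excess to the optimal $C^2/(en)$.

The supermartingale behind (9) is, to our knowledge, new. The exchangeability identity (8) is the one used by Mourtada & Rosasco, and its use for lower bounds follows Mourtada (2022). In Section 3.6, the square-root loss is borrowed from Belloni et al. (2011). The use of Gaussian comparison for sharp norm-based bounds follows Zhou et al. (2021), whose bound for interpolators in the unit ball is $C^2/n$ to leading order, against $C^2/(4n)$ in (13).

Two questions remain open. First, for bounded designs with large $k$, we have not found the exact curve in the transitions where $k$ or $C^2/B^2$ is of order $n$. There, Proposition 3 determines it only to within a factor of $2+o(1)$. Second, we do not know whether a learner without knowledge of $P$ can attain the constant $1/e$.
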